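\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title[Information Aggregation with Chow-Liu Traders]
{A Short Proof that Information Aggregation Fails with Chow-Liu Traders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{EPZ} study linear equilibria of a CARA-normal asset market in which
traders form beliefs with Chow-Liu trees. Their main theorem says that, with at
least two types of trader, the correlation between price and value stays
bounded away from the full-information correlation $\rho^*$, however small the
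supply noise. We prove it by adding up one linear inequality for each signal
that is traded on. The proof needs no compactness or limiting argument, and it
gives an explicit bound: the correlation is at most the larger of $(\rho^*)^2$
and the correlation between the value and the best single signal. When each
type has one signal and supply noise is small, some equilibrium attains this
bound.
\end{abstract}

\maketitle

\section{Introduction}

A price can carry only the information on which people trade. When traders hand
the task of inference to an algorithm, the algorithm decides which of their
signals matter, and it may drop a signal that the price already tracks well.
The price then stops receiving that signal. How informative can the price be
once this feedback is taken into account?

\citet[henceforth EPZ]{EPZ} pose this question in the market of
\citet{Hellwig}, with Bayesian updating replaced by the \citet{ChowLiu} tree
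(CLT) algorithm. Let $\rho^*$ be the correlation between the asset's value $v$
and its expectation given everyone's signals. With Bayesian traders, the
correlation between $v$ and the price $p$ tends to $\rho^*$ as supply noise
vanishes. The main result of EPZ, their Theorem 2, is that with at least two
types of CLT trader a gap remains, uniformly over linear equilibria and
positive levels of noise.

This paper gives a short proof of that theorem in its full generality. We show
that every such equilibrium satisfies
\[
|\rho(p,v)|\le\max\{\rho_{\max},(\rho^*)^2\},
\]
where $\rho_{\max}$ is the largest correlation between $v$ and a single scalar
signal. With at least two types, both terms on the right are below $\rho^*$.

Sections \ref{sec:trees} and \ref{sec:model} describe the model, and each
supplies one ingredient. First, an optimal tree never uses the strictly weakest
edge of a triangle. Second, up to location and scale, the price is a
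nonnegative combination $w$ of the signals minus the random supply.

Section \ref{sec:analysis} puts them together. Suppose that the price predicts
$v$ better than any single signal does. Then each signal that enters $w$ is at
least as correlated with the value as with the price. This property is a linear
inequality, so it passes from the signals to $w$, and
\[
|\rho(p,v)|=|\rho(p,w)|\,\rho(w,v)\le\rho(w,v)^2\le(\rho^*)^2 .
\]
Two further results, neither of which is needed for this argument, show that
the bound has content. The same description of the price reduces EPZ's
existence theorem to one application of Kakutani's theorem. And Section
\ref{sec:examples} shows that the bound is attained whenever there are at least
two types, each has one signal, and supply noise is small.

The closest work is EPZ's own proof, the only earlier one we know of. The
model, the qualitative theorem and its economic logic are theirs, as is the
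idea of trading a signal's link to the value for a link to the price. They use
the data-processing inequality and its equality case to obtain strict
inequalities at the fully revealing prices. They extend these to a neighborhood
by compactness and uniform continuity, and use a subsequence argument to show
that every nearly revealing price lies in that neighborhood. They then show
that the trees chosen there cannot clear the market. This route gives no value
for the gap. Summing over signals replaces the information-theoretic and
topological steps altogether. In return we use the form of demand, which EPZ
compute in their existence proof and which takes a paragraph to derive. The two
terms in our bound also occur in EPZ's Theorem 3, as equilibrium correlations
in a symmetric example. What is new is that they bound every linear equilibrium
of every economy in the model.

The remaining tools are classical. The formula for the divergence of a tree is
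due to \citet{ChowLiu}; see \citet{Tan} for the normal case. Lemma
\ref{lem:triangle} is the cycle rule for optimal spanning trees
\citep[Chapter 6]{Tarjan}, applied to a triangle. Reading the price as informed
demand net of supply goes back to \citet{GS} and \citet{Hellwig}.

\section{Chow-Liu Trees}
\label{sec:trees}

Let $\nu$ be the density of a nonsingular normal vector. We also write $\nu$
for its marginal and conditional densities. A \emph{1-order dependence tree} is
a directed acyclic graph on the variables in which no node has two parents. The
undirected graphs that arise in this way are exactly the forests. The tree $R$
approximates $\nu$ by the product of the densities of the variables, each
conditioned on its parent if it has one. Equivalently,
\begin{equation}
\label{eq:factor}
\nu_R=\prod_{y}\nu(y)\prod_{\{y,z\}\in R}\frac{\nu(y,z)}{\nu(y)\nu(z)} .
\end{equation}
Directions play no role in \eqref{eq:factor}, so we treat $R$ as a forest.

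For a normal pair with correlation $\rho(y,z)$, the logarithm of the ratio in
\eqref{eq:factor} has expectation $-\frac12\ln(1-\rho(y,z)^2)$. The
Kullback-Leibler divergence is therefore
\begin{equation}
\label{eq:KL}
D_{KL}(\nu\|\nu_R)=E_\nu\Big[\ln\frac{\nu}{\nu_R}\Big]
=\kappa+\frac12\sum_{\{y,z\}\in R}\ln\big(1-\rho(y,z)^2\big),
\end{equation}
where $\kappa$ does not depend on $R$.

One variable, $v$, is to be predicted. As in EPZ, only forests in which $v$ has
a neighbor are allowed; call them \emph{admissible}. A \emph{CLT} minimizes
\eqref{eq:KL} among admissible forests. The main proof uses one property of
CLTs.

\begin{lem}
\label{lem:triangle}
If a CLT contains the edge $\{v,s\}$ and $p$ is any third variable, then
\[
\min\{|\rho(p,v)|,|\rho(p,s)|\}\le|\rho(s,v)| .
\]
\end{lem}

The reason is that one of the two edges to $p$ can always take the place of
$\{v,s\}$. Proofs of all numbered results are in the appendix.

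\section{Asset market model}
\label{sec:model}

The economy is that of EPZ. An asset has value $v\sim N(0,\sigma_v^2)$ and
supply $u\sim N(0,\sigma_u^2)$, with $\sigma_v,\sigma_u>0$. There are $I$ types
of trader, each of unit mass. Type $i$ sees the price $p$ and a vector $s^i$ of
$J$ signals $s^i_j=v+\epsilon^i_j$, where $\epsilon^i\sim N(0,\Sigma^i)$ and
$\Sigma^i$ is positive definite. The variables
$v,u,\epsilon^1,\dots,\epsilon^I$ are independent. Buying $x$ units gives type
$i$ the utility $-\exp(-x(v-p)/r^i)$, where $r^i>0$ is her risk tolerance. Let
$\vec s=(s^1,\dots,s^I)$, and let $\mathcal R^i$ be the set of admissible
forests on $\{v,p,s^i_1,\dots,s^i_J\}$.

\begin{defn}[EPZ]
A \emph{CLT equilibrium} consists of a price $p$ that is an affine function of
$(\vec s,u)$ and, for each type $i$, a distribution $\mu^i$ on $\mathcal R^i$.
With $\nu^i$ denoting the resulting distribution of $(v,s^i,p)$, it requires
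that:
\begin{enumerate}
\item the demand $x^i_R(s^i,p)$ maximizes type $i$'s expected utility under the
belief $\nu^i_R(\cdot\mid s^i,p)$ about $v$;
\item every $R$ with $\mu^i(R)>0$ is a CLT for $\nu^i$;
\item $\sum_i\sum_R\mu^i(R)\,x^i_R(s^i,p)=u$ for every $(\vec s,u)$.
\end{enumerate}
\end{defn}

By the last condition the price must depend on $u$. Each $\nu^i$ is therefore
nonsingular, and Section \ref{sec:trees} applies.

To compute demand, index the signals by $k=(i,j)$, and write $s_k=s^i_j$ and
$\sigma_k^2=\Sigma^i_{jj}$. Keeping only the factors of \eqref{eq:factor} that
involve $v$ gives
\begin{equation}
\label{eq:posterior}
\nu^i_R(v\mid s^i,p)\ \propto\ \nu^i(v)\prod_{y:\{v,y\}\in R}\nu^i(y\mid v)
\ \propto\ \exp\big(mv-\tfrac12\tau v^2\big).
\end{equation}
Here $\tau>0$ is a constant, and $m$ has one term for each neighbor of $v$. A
signal $s_k$ contributes $s_k/\sigma_k^2$, and the price contributes an affine
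function of $p$. The belief is normal with mean $m/\tau$ and variance $1/\tau$,
so the trader maximizes $x(m/\tau-p)-x^2/(2r^i\tau)$ and demands
$r^i(m-\tau p)$. Aggregate demand is thus an affine function of $p$ plus
\begin{equation}
\label{eq:w}
w=\sum_k\gamma_ks_k,\qquad\text{where}\quad
\gamma_k=\frac{r^i}{\sigma_k^2}\,\mu^i\big(\{R:\{v,s_k\}\in R\}\big)\ge0 .
\end{equation}
Market clearing now says that
\begin{equation}
\label{eq:q}
q=w-u
\end{equation}
is an affine function of $p$. Since $q$ is not constant, in equilibrium
\begin{equation}
\label{eq:same}
|\rho(p,y)|=|\rho(q,y)|\quad\text{for $y=v$ and for every signal $y=s_k$.}
\end{equation}

\section{Analysis}
\label{sec:analysis}

We first record that equilibria exist and then bound their informativeness. The
two arguments are independent of each other.

\subsection{Existence}

\begin{thm}[EPZ, Theorem 1]
\label{thm:exists}
Every economy of Section \ref{sec:model} has a CLT equilibrium.
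\end{thm}

Equations \eqref{eq:w} and \eqref{eq:q} define $q$ for every profile
$\vec\mu=(\mu^1,\dots,\mu^I)$, and a positive multiple of $q$ always clears the
market. The correlations of $q$ are continuous in $\vec\mu$, even where nobody
trades on a signal. A fixed point can therefore be taken directly, without the
perturbation used by EPZ.

\subsection{Equilibrium information}

Define
\[
\rho^*=\rho\big(E[v\mid\vec s\,],v\big),\qquad
\rho_{\max}=\max_k\rho(s_k,v),\qquad
B=\max\{\rho_{\max},(\rho^*)^2\}.
\]
These numbers depend only on $\sigma_v$ and $\Sigma^1,\dots,\Sigma^I$.

\begin{thm}
\label{thm:main}
Every CLT equilibrium satisfies $|\rho(p,v)|\le B$. If $I>1$, then $B<\rho^*$.
In that case, for any $\delta$ with $0<\delta<(\rho^*)^2-B^2$,
\[
\rho(p,v)^2<(\rho^*)^2-\delta
\]
for every $\sigma_u>0$, all risk tolerances, and every CLT equilibrium.
\end{thm}

The last assertion is Theorem 2 of EPZ, with an explicit $\delta$.

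The two terms of $B$ match the two ways in which a link between a signal and
the value can survive Lemma \ref{lem:triangle}. One is that the price predicts
the value no better than that signal does, which gives $\rho_{\max}$. The other
is that the price tracks the signal no better than the value does. If this
holds for every signal that is traded on, it holds for $w$. Information travels
from $v$ to $w$ and then from $w$ to $p$, and correlations multiply along the
way. The first step has correlation at most $\rho^*$, and the second has
correlation no greater than the first. This gives $(\rho^*)^2$.

\section{Examples}
\label{sec:examples}

Suppose that each type has a single signal. Precisions and risk tolerances may
differ across types. In all such economies the bound is exact.

\begin{thm}
\label{thm:sharp}
Let $I>1$ and $J=1$, and fix $\sigma_v$, the signal variances and the risk
tolerances. For every sufficiently small $\sigma_u>0$, some CLT equilibrium has
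$\rho(p,v)=B$.
\end{thm}

Thus, when $J=1$, Theorem \ref{thm:main} lists all the values of $\delta>0$ for
which its conclusion holds. The construction leaves each type's algorithm
indifferent about linking its signal to the value. The fraction of traders who
use the link can then be set to produce the required price.

If all signals have error variance $\sigma_\varepsilon^2$, then
\[
B=\max\left\{\frac{\sigma_v}{\sqrt{\sigma_v^2+\sigma_\varepsilon^2}},\
\frac{I\sigma_v^2}{I\sigma_v^2+\sigma_\varepsilon^2}\right\},
\]
and the second term is the larger exactly when
$(I^2-2I)\sigma_v^2>\sigma_\varepsilon^2$. These are the two regimes, and the
two correlations, that EPZ find for small noise by solving for a symmetric
equilibrium with a common risk tolerance.\footnote{Their Theorem 3 states these
values as lower bounds on $\rho(p,v)$, attained when some traders use only the
price. The inequalities should read as upper bounds, in agreement with the
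proof given there.}

\section{Conclusion}

The failure of aggregation in EPZ's market rests on two facts: demand puts
nonnegative weights on signals, and a signal receives weight only if its link
to the value survives a comparison with the price. Adding up these comparisons
bounds the informativeness of the price. The bound holds for any number of
signals per type, but we have shown it to be exact only when there is one. With
several, links between signals also compete for a place in the tree, and the
best bound may be smaller.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:triangle}}

Delete $\{v,s\}$, which leaves $v$ and $s$ in different components. If $p$ lies
in the component of $v$, add $\{p,s\}$. Otherwise add $\{p,v\}$. Either way the
result is a forest in which $v$ is connected to $p$, so it is admissible. By
\eqref{eq:KL} and the optimality of the original forest, the absolute
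correlation on the added edge is at most $|\rho(s,v)|$. \qed

\subsection{Proof of Theorem \ref{thm:exists}}
\label{app:exists}

We first show that for any profile $\vec\mu$ there is $c>0$ such that $p=cq$
clears the market. Write $q=\Gamma v+\eta$, where $\Gamma=\sum_k\gamma_k\ge0$
and $\eta$ is independent of $v$, with mean zero and
$\Var(\eta)\ge\sigma_u^2$. If $p=cq$, an edge $\{v,p\}$ contributes
$\Gamma q/\Var(\eta)$ to $m$ and $\Gamma^2/\Var(\eta)$ to $\tau$ in
\eqref{eq:posterior}. Aggregate demand is therefore $w+Aq-\beta p$, where
$A\ge0$ and $\beta>0$ do not depend on $c$. For $c=(1+A)/\beta$ it equals
$w-q=u$.

Let $\Phi(\vec\mu)$ be the set of profiles in which each type uses only CLTs
for this price. It is nonempty and convex. The pairwise correlations of
$(v,s^i,p)$ are those of $(v,s^i,q)$. Since $\sigma_u>0$, they lie in $(-1,1)$
and are continuous in $\vec\mu$. By \eqref{eq:KL}, $\Phi$ has a closed graph.
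A correspondence from a nonempty compact convex subset of Euclidean space to
itself with a closed graph and nonempty convex values has a fixed point
\citep{Kakutani}. A fixed point of $\Phi$, with its price, is a CLT
equilibrium. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Since $u$ is independent of $(v,\vec s\,)$ and each $\gamma_k\ge0$, we have
\[
\Cov(q,v)=\Cov(w,v)\ge0\qquad\text{and}\qquad\Cov(q,w)=\Var(w).
\]
By \eqref{eq:same}, $|\rho(p,v)|=\rho(q,v)$. Suppose that this exceeds
$\rho_{\max}$, so that in particular $w\ne0$. If $\gamma_k>0$, some CLT
contains $\{v,s_k\}$. Lemma \ref{lem:triangle} and \eqref{eq:same} then give
$\rho(q,s_k)\le\rho(v,s_k)$, that is,
\[
\frac{\Cov(q,s_k)}{\sd(q)}\le\frac{\Cov(v,s_k)}{\sigma_v},
\]
where $\sd$ denotes standard deviation. Multiplying by $\gamma_k$ and summing
over $k$ yields $\rho(q,w)\le\rho(v,w)$. Hence
\[
\rho(q,v)=\rho(q,w)\,\rho(w,v)\le\rho(w,v)^2\le(\rho^*)^2 .
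\]
The equality follows from the two covariance identities above. The last step
holds because $E[v\mid\vec s\,]$ has the highest correlation with $v$ among
functions of $\vec s$. This proves $|\rho(p,v)|\le B$.

Since $(v,\vec s\,)$ is nonsingular and $\rho^*\ge\rho_{\max}>0$, we have
$0<\rho^*<1$, and so $(\rho^*)^2<\rho^*$. If $I>1$, the best single signal can
be combined with a signal $s_l$ of another type. Their errors are independent,
so this raises the Bayesian posterior precision of $v$ by $\sigma_l^{-2}>0$.
Thus $\rho_{\max}<\rho^*$ as well, and $B<\rho^*$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Index the signals by type. Put $t_i=\sigma_i^2/\sigma_v^2$ and
$T=\sum_i1/t_i$, and label the types so that $t_1$ is smallest. Then
$\rho(s_i,v)=(1+t_i)^{-1/2}$ and $(\rho^*)^2=T/(1+T)$, so
\[
L=1/B=\min\big\{\sqrt{1+t_1},\,1+1/T\big\}>1 .
\]
Let $a_i=(L-1)/t_i$ for $i\ge2$, and let $a_1=1-\sum_{i\ge2}a_i$. Because
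$(L-1)T\le1$,
\begin{equation}
\label{eq:weights}
1+a_it_i\ge L\quad\text{for all }i,
\end{equation}
with equality for $i\ge2$, and also for $i=1$ if $B=(\rho^*)^2$. In particular
each $a_i$ is positive, and so $a_1<1$.

The average $\bar s=\sum_ia_is_i$ satisfies $\Cov(\bar s,v)=\sigma_v^2$ and
$\Cov(\bar s,s_i)=\sigma_v^2(1+a_it_i)$. Therefore
\[
\Var(\bar s)/\sigma_v^2=\sum_ia_i(1+a_it_i)\le1+a_1t_1<L^2 .
\]
For the strict inequality, note that $1+a_1t_1=L$ if $B=(\rho^*)^2$, and that
$L^2=1+t_1$ otherwise. We may thus define
\[
d=\sqrt{L^2\sigma_v^2-\Var(\bar s)}>0,\qquad \gamma_i=a_i\sigma_u/d .
\]
With these weights, $q$ is a positive multiple of $\bar s-(d/\sigma_u)u$, whose
standard deviation is $L\sigma_v$. Using \eqref{eq:weights}, for every $i$,
\[
\rho(q,v)=B\ge\rho(s_i,v),\qquad
\rho(q,s_i)=\frac{1+a_it_i}{L}\,\rho(s_i,v)\ge\rho(s_i,v).
\]
For each $i$, at least one of these two inequalities is an equality. The second
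is one if $i\ge2$ or $B=(\rho^*)^2$, and the first is one in the remaining
case.

Consequently, when $p$ is a positive multiple of $q$, the edge $\{v,s_i\}$ ties
with another edge for the lowest correlation in the triangle on $\{v,s_i,p\}$.
By \eqref{eq:KL}, removing either of the two leaves a CLT. So type $i$ has one
CLT that contains $\{v,s_i\}$ and one that does not. Let $\mu^i$ put
probability
\[
\frac{\gamma_i\sigma_i^2}{r^i}=\frac{a_i\sigma_i^2}{r^id}\,\sigma_u
\]
on the first and the rest on the second. Neither $a_i$ nor $d$ depends on
$\sigma_u$, so these are probabilities once $\sigma_u$ is small. By
\eqref{eq:w}, this profile generates the weights $\gamma_i$. By the first
paragraph of Appendix \ref{app:exists}, a positive multiple of $q$ clears the
market. The result is a CLT equilibrium with $\rho(p,v)=B$. \qed

\end{document}
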